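# ON THE LAST-ITERATE RATE OF ADAGRAD-NORM FOR NON-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive optimizers usually return their last iterate. For general non-convex losses, however, the known rates for AdaGrad-Norm concern the average or the best iterate, and last-iterate results give only a limit. We prove that AdaGrad-Norm, with any positive hyperparameters, satisfies $\mathbb E\|\nabla g(\theta_n)\|^2=\tilde O(n^{-1/4})$ on every smooth loss that is bounded below. The stochastic gradients must be mean-square smooth, sub-exponential and non-degenerate, but they may be discrete and state-dependent. No coercivity, Łojasiewicz inequality or condition on critical points is needed. A single fixed problem shows that the exponent $1/4$ is optimal, so the last iterate can be polynomially slower than the average. For constant isotropic noise covariance we also prove almost sure convergence. Finally, we show that smoothness and affine variance alone do not imply last-iterate convergence, even when the loss is bounded.

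## 1 INTRODUCTION

Adaptive gradient methods are standard tools for training non-convex models, and AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) is their prototype. Its scalar version, AdaGrad-Norm, is

$$S_n=S_{n-1}+\|\nabla g(\theta_n,\xi_n)\|^2,\qquad \theta_{n+1}=\theta_n-\frac{\alpha_0}{\sqrt{S_n}}\nabla g(\theta_n,\xi_n).\tag{1}$$

Here $\theta_1\in\mathbb R^d$ and $\alpha_0,S_0>0$ are fixed, and $\nabla g(\theta,\xi_n)$ is an unbiased estimate of the gradient of the loss $g$. We write $\mathcal F_n=\sigma(\xi_1,\dots,\xi_{n-1})$.

Our starting point is the manuscript *On the convergence of AdaGrad-Norm for non-convex optimization*, cited as [A]. Its Theorems 3.1 and 3.2 state that $\nabla g(\theta_n)\to0$ almost surely and in mean square. They assume a Lipschitz gradient, affine noise variance, and a loss that is bounded where its gradient is small. The authors give no last-iterate rate, and remark that one usually needs a Polyak–Łojasiewicz or Kurdyka–Łojasiewicz condition to obtain it. Jin et al. (2024) establish the same two limits under further hypotheses, also without a rate.

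We show that the noise can supply a rate when the geometry of the loss does not, and we determine its exponent.

**Technical Challenges.** There are three obstacles.

(1) Descent inequalities bound a sum of squared gradients. They do not prevent a large gradient at one prescribed iteration.

(2) The dynamics are unstable. Over a number of steps proportional to $n$, a Grönwall comparison of two trajectories loses a factor $e^{c\sqrt n}$.

(3) Mini-batch noise is discrete, and the step size depends on it. A Gaussian change of measure therefore cannot be applied directly to (1).

**Contribution.**

(1) We prove the last-iterate rate $\tilde O(n^{-1/4})$ in mean square, and show that its exponent cannot be improved. To our knowledge, this is the first last-iterate rate for AdaGrad-Norm that covers all smooth losses bounded below.

(2) For constant isotropic covariance, we prove almost sure convergence on the same class of losses.

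(3) Our hypotheses are weaker than those of [A] on the loss and stronger on the noise. Some additional hypothesis is unavoidable: we give a counterexample to Theorems 3.1 and 3.2 of [A] as stated. We also show that no rate holds if non-degeneracy is dropped.

### 1.1 RELATED WORKS

Rates for the average or best iterate appear in Ward et al. (2020), Faw et al. (2022), Wang et al. (2023) and Attia & Koren (2023). Liu (2026) and Jiang (2027) treat heavy-tailed noise. Last-iterate limits were studied by Jin et al. (2022), [A] and Jin et al. (2024). The last of these assumes that the gradient stays away from zero at infinity and that stochastic gradients are bounded near critical points. It also proves the expected average rate $O(\ln n/\sqrt n)$. The recent last-iterate analyses of Preobrazhenskaia et al. (2026) and Ou & Wang (2026) concern convex losses.

Our proofs use several existing ideas. Lemma 4.1 adapts the decorrelated step size of Ward et al. (2020) and the self-bounding argument of Attia & Koren (2023). Couplings of SGD with a diffusion appear in Fontaine et al. (2021); ours uses the strong approximation of Zaitsev (1998). Steering one process towards another and removing the control by Girsanov's theorem follows Arnaudon et al. (2006) and Kulik & Scheutzow (2020). Perturbing the speed of a process is familiar from thermodynamic uncertainty relations (Koyuk & Seifert, 2020), and comparison with Gibbs measures from simulated annealing. Our counterexample uses transport by state-dependent noise (Büttiker, 1987). Jiang (2027) gives related uphill constructions driven by heavy tails.

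## 2 PROBLEM SETUP AND ASSUMPTIONS

We minimize a continuously differentiable function $g:\mathbb R^d\to[0,\infty)$. Define

$$N(x,\xi)=\nabla g(x,\xi)-\nabla g(x),\qquad \Sigma(x)=\mathbb E\,N(x,\xi)N(x,\xi)^\top .$$

**Assumption 2.1.** *The $\xi_n$ are independent copies of $\xi$, and $\mathbb E N(x,\xi)=0$. There are $\mathcal L,\sigma,\lambda>0$ such that, for all $x,y$:*

*(1) $\mathbb E\|\nabla g(x,\xi)-\nabla g(y,\xi)\|^2\le\mathcal L^2\|x-y\|^2$;*

*(2) $\mathbb E\exp\Big(\dfrac{\|N(x,\xi)\|}{\sigma(1+\|\nabla g(x)\|)}\Big)\le2$;*

*(3) $\Sigma(x)\succeq\lambda I$.*

Item (1) is mean-square smoothness (Arjevani et al., 2023). For additive noise it says only that $\nabla g$ is Lipschitz. Item (2) is a light-tailed form of affine variance, and it allows unbounded gradients and unbounded noise. Conditions like (3) are used to prove saddle avoidance (Pemantle, 1990).

Mini-batches from a finite sum of smooth losses $g_i$ satisfy (1) and (2) whenever $\|\nabla g_i\|\le C(1+\|\nabla g\|)$. Item (3) excludes interpolation. It can always be enforced by adding independent Gaussian noise of any fixed positive variance.

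## 3 THEORETICAL RESULTS

Our main result replaces the mean-square limit by a bound at every iteration.

**Theorem 3.1.** *There is an absolute constant $\kappa$ such that, under Assumption 2.1, algorithm (1) satisfies*

$$\mathbb E\|\nabla g(\theta_n)\|^2\le C\,\frac{\ln^\kappa n}{n^{1/4}}\qquad\text{for all }n\ge2 .$$

*The constant $C$ depends only on $d,\mathcal L,\sigma,\lambda,\alpha_0,S_0$ and $g(\theta_1)$.*

The bound is uniform over losses, whatever their saddle points, plateaus or behavior at infinity. We have not optimized $\kappa$. The same method gives a pathwise result for isotropic noise, which need not be Gaussian.

**Theorem 3.2.** *Suppose Assumption 2.1 holds with $\Sigma(x)=\lambda I$ for all $x$. Then, almost surely, $g(\theta_n)$ has a finite limit and $\|\nabla g(\theta_n)\|\to0$.*

The exponent in Theorem 3.1 is exact.

**Theorem 3.3.** *There are a problem in $\mathbb R^2$ satisfying Assumption 2.1 and deterministic indices $n_j\to\infty$ such that*

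$$\mathbb P\Big(\|\nabla g(\theta_{n_j})\|^2=\frac{1}{n_j^{1/4}\ln^4n_j}\Big)\ge1-2^{-j}\qquad(j\ge1).$$

Thus the last iterate does not inherit the $\tilde O(n^{-1/2})$ rate of the average. The final theorem explains why we impose conditions on the noise.

**Theorem 3.4.** *Let $d=2$.*

*(a) For every positive sequence $\varrho_n\to0$, there is a problem satisfying Assumption 2.1 except item (3) on which $\|\nabla g(\theta_n)\|$ is deterministic and $\limsup_n\|\nabla g(\theta_n)\|^2/\varrho_n=\infty$.*

*(b) There is a problem with $0\le g\le1$, a 1-Lipschitz gradient, independent samples, and unbiased stochastic gradients of constant norm, such that for some $c>0$,*

$$\mathbb P(\|\nabla g(\theta_n)\|\ge c)\ge1/4\quad\text{for infinitely many }n.$$

The problem in (b) satisfies every assumption of [A], yet its gradient does not tend to zero even in probability. Its critical values are dense in an interval, which Step 3 in Section 4.1 of [A] asserts to be impossible. The example lies outside the hypotheses of Jin et al. (2024).

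## 4 PROOF SKETCH

This section states the key lemmas and outlines their use. Complete proofs are in the appendices.

Throughout, $n$ is large and $\ell=\ln n$. Positive constants $C,c$, and the threshold on $n$, depend only on the quantities listed in Theorem 3.1. We write $X\lesssim Y$ if $X\le C\ell^pY$ for an absolute constant $p$. An event is *overwhelming* if its complement has probability at most $Ce^{-c\ell^2}$. Polynomially many such events may be intersected. We abbreviate

$$a_k=\nabla g(\theta_k),\quad N_k=N(\theta_k,\xi_k),\quad G_k=a_k+N_k,\quad \gamma_k=\frac{\alpha_0}{\sqrt{S_k}},\quad A=\Sigma^{1/2},\quad V=\operatorname{tr}\Sigma .$$

### 4.1 PROOF SKETCH OF THEOREM 3.1

**Step 1:** We bound the trajectory and locate its step sizes.

**Lemma 4.1.** *On an overwhelming event, for all $k\le k'\le n$:*

*(i) $g(\theta_k)+\|a_k\|+\|G_k\|\lesssim1$ and $\sum_{i\le n}\|a_i\|^2\lesssim\sqrt n$;*

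*(ii) $\|\sum_{i=k}^{k'}N_i\|\lesssim\sqrt{k'-k+1}$;*

*(iii) $|S_k-\sum_{i\le k}V(\theta_i)|\lesssim\sqrt n$, and $\lambda n/4\le S_k\lesssim n$ if $k\ge n/3$.*

**Step 2:** We introduce a time-homogeneous diffusion with its own accumulator. With $\Gamma(r)=\alpha_0/\sqrt{\lfloor r\rfloor+1}$, let

$$d\bar Y_s=-\Gamma(\bar R_s)\big(\nabla g(\bar Y_s)\,ds+A(\bar Y_s)\,dW_s\big),\qquad d\bar R_s=V(\bar Y_s)\,ds.\tag{2}$$

For a large absolute constant $K$, set

$$\varepsilon=\ell^{-K},\quad b=\lfloor\varepsilon\sqrt n\rfloor,\quad J=\lfloor\varepsilon^2\sqrt n\rfloor,\quad m=Jb,\quad\bar\delta=\varepsilon n^{-1/4}.\tag{3}$$

Over $m$ iterations, the algorithm can be compared with this diffusion run at *any* speed between $1$ and $1+\bar\delta$.

**Lemma 4.2.** *Let $k_0\in[n/2,n-m]$ be an integer and let $\delta\in[0,\bar\delta]$. On an extension of the probability space there are a process $(Y_s,R_s)_{k_0\le s\le k_0+m}$, a probability measure $\mathbb Q$ and an overwhelming event $\mathcal E$ with the following properties, uniformly in $k_0$ and $\delta$.*

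*(i) $\mathbb Q=\mathbb P$ on $\mathcal F_{k_0}$. Under $\mathbb Q$ and given $\mathcal F_{k_0}$, the process $(Y_{k_0+s},R_{k_0+s})$ has the law of $(\bar Y_{(1+\delta)s},\bar R_{(1+\delta)s})$, where $\bar R_0=S_{k_0-1}$ and $\bar Y_0$ is uniform on the ball of radius $n^{-1/2}$ about $\theta_{k_0}$.*

*(ii) $\mathbb E[\mathbf 1_{\mathcal E}X]\le3\,\mathbb E_{\mathbb Q}X$ for every random variable $X\ge0$.*

*(iii) On $\mathcal E$ the bounds of Lemma 4.1 hold, and for all $s$ we have $R_s\lesssim n$ and $\|Y_s-\theta_{\lfloor s\rfloor}\|\lesssim n^{-1/4}$.*

**Step 3:** We take $k_0=n-m$ and average over $\delta$. The single iterate $\theta_n$ is then controlled by an average of the diffusion over a time interval of length $m\bar\delta\approx n^{3/4}$. The total squared gradient of the diffusion is about $\sqrt n$, which gives the rate $n^{-1/4}$.

### 4.2 PROOF SKETCH OF THEOREM 3.2

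For isotropic noise, (2) is a Langevin diffusion with decreasing temperature. Comparison with Gibbs measures shows that its loss is very unlikely to rise by $n^{-1/4}$. Lemma 4.2 transfers this bound to the algorithm, and the possible increases over successive windows are summable.

### 4.3 PROOF SKETCH OF THEOREM 3.3 AND THEOREM 3.4

For Theorem 3.3, a long slope of size about $n^{-1/4}$ delivers the iterate, at time $n$, to a shorter slope of size about $n^{-1/8}$. For Theorem 3.4(b), state-dependent noise carries the iterate up a staircase of small wells and releases it over a cliff at a prescribed time.

## 5 CONCLUSION

Under Assumption 2.1, the worst-case mean-square rate of the last iterate of AdaGrad-Norm is $n^{-1/4}$ up to logarithms. We have not determined the logarithmic factor, the dependence on dimension, or whether finite variance can replace light tails. Our almost sure result is limited to constant isotropic covariance.

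## REFERENCES

[A] Anonymous. On the convergence of AdaGrad-Norm for non-convex optimization. Manuscript under double-blind review.

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Commun. Math. Phys.*, 81, 1981.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199, 2023.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.

A. Attia and T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.

M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 68, 1987.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

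M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai, and R. Ward. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. *COLT*, 2022.

X. Fontaine, V. De Bortoli, and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021.

D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

W. Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379, 2027.

R. Jin, Y. Xing, and X. He. On the convergence of mSGD and AdaGrad for stochastic optimization. *ICLR*, 2022.

R. Jin, X. Wang, and B. Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.

T. Koyuk and U. Seifert. Thermodynamic uncertainty relation for time-dependent driving. *Phys. Rev. Lett.*, 125, 2020.

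A. Kulik and M. Scheutzow. Well-posedness, stability and sensitivities for stochastic delay equations: A generalized coupling approach. *Ann. Probab.*, 48, 2020.

Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18, 1990.

M. Preobrazhenskaia, M. Sidorov, I. Preobrazhenskii, and E. Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728, 2026.

B. Wang, H. Zhang, Z. Ma, and W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023.

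R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 21, 2020.

A. Yu. Zaitsev. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.*, 2:41–108, 1998. Restated as Theorem 2 of arXiv:math/0304373.

## A USEFUL LEMMAS

We use four facts repeatedly.

**(F1)** By Jensen's inequality, $\nabla g$ is $\mathcal L$-Lipschitz. Since $g\ge0$, this gives $\|\nabla g\|^2\le2\mathcal Lg$. Each step of (1) has length at most $\alpha_0$, so $\|a_k\|\le Cn$ for $k\le n$.

**(F2)** $\lambda\le V(x)=\|A(x)\|_F^2\le C(1+\|\nabla g(x)\|)^2$.

**(F3)** $\|A(x)-A(y)\|_F\le\sqrt2\,\mathcal L\|x-y\|$. This is the inequality $\||T|-|T'|\|_{HS}\le\sqrt2\|T-T'\|_{HS}$ of Araki & Yamagami (1981), where $|T|=(T^*T)^{1/2}$. It is applied to the operators $v\mapsto v^\top N(x,\cdot)$ and $v\mapsto v^\top N(y,\cdot)$ from $\mathbb R^d$ to $L^2$.

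**(F4)** If $w$ is a monotone step function and $M$ starts at zero, summation by parts gives $\|\int w\,dM\|\le3\sup|w|\sup\|M\|$. The same holds for sums.

Between the successive times at which $\bar R$ reaches an integer, the equation for $\bar Y$ in (2) has Lipschitz coefficients. Their linear growth is uniform because $\Gamma\le\alpha_0$. Hence (2) has a non-explosive, pathwise unique solution, which is also unique in law.

**Lemma A.1.** *(a) Let $X_k$, $k\le n$, be scalar or $\mathbb R^d$-valued and $\mathcal F_{k+1}$-measurable, with $\mathbb E[X_k|\mathcal F_k]=0$. Suppose $\mathbb E[\exp\sqrt{\|X_k\|/\beta_k}\,|\mathcal F_k]\le C$ for $\mathcal F_k$-measurable $\beta_k\in[1,n^3]$. On an overwhelming event, for all $k\le k'\le n$,*

$$\Big\|\sum_{i=k}^{k'}X_i\Big\|\le C\ell\Big(\sum_{i=k}^{k'}\mathbb E[\|X_i\|^2|\mathcal F_i]\Big)^{1/2}+C\ell^6\max_{k\le i\le k'}\beta_i .$$

*(b) Let $M$ be a continuous local martingale in $\mathbb R^d$ starting at zero, and let $q_s=\operatorname{tr}\langle M\rangle_s$. On an overwhelming event, $\|M_s\|\le C\ell(1+\sqrt{q_s})$ for all $s$ with $q_s\le n$.*

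**Lemma A.2** (consequence of Zaitsev, 1998). *Let $X_1,\dots,X_b$, $b\le n$, be i.i.d. centered vectors with covariance $I$ and $\mathbb Ee^{\|X_1\|/\tau}\le2$, where $\tau\ge1$. They can be coupled with a standard Brownian motion $W$ so that*

$$\mathbb P\Big(\max_{k\le b}\Big\|\sum_{i\le k}X_i-W_k\Big\|>C_d\tau^3\ell^2\Big)\le e^{-\ell^2}.$$

**Lemma A.3.** *If (2) starts from $\bar Y_0=y$ and $\bar R_0\ge\lambda n/4$, then*

$$\mathbb E\int_0^n\Gamma(\bar R_s)\|\nabla g(\bar Y_s)\|^2ds\le2g(y)+C .$$

## B PROOFS OF LEMMAS IN SECTIONS 4 AND A

### B.1 PROOF OF LEMMA 4.1

Put $\mu_k=1+\|a_k\|$, $\bar\mu=\max_{k\le n}\mu_k$ and $B=1+\sigma\ell^2$. By Assumption 2.1(2), the event that $\|G_k\|\le B\mu_k$ for all $k\le n$ is overwhelming. On this event, the $\mathcal F_k$-measurable step size $\tilde\gamma_k=\alpha_0(S_{k-1}+B^2\mu_k^2)^{-1/2}$ satisfies

$$0\le\gamma_k-\tilde\gamma_k\le\gamma_k\tilde\gamma_kB\mu_k/\alpha_0 .$$

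Young's inequality and $\tilde\gamma_kB\mu_k\le\alpha_0$ give

$$(\gamma_k-\tilde\gamma_k)\|a_k\|\|G_k\|\le\tfrac14\tilde\gamma_k\|a_k\|^2+\alpha_0B\mu_k\|G_k\|^2/S_k .$$

By smoothness,

$$g(\theta_{k+1})\le g(\theta_k)-\tfrac34\tilde\gamma_k\|a_k\|^2-\tilde\gamma_ka_k^\top N_k+CB\bar\mu\|G_k\|^2/S_k .$$

By (F1), $\sum_{k\le n}\|G_k\|^2/S_k\le\ln(S_n/S_0)\le C\ell$. The martingale difference $\tilde\gamma_ka_k^\top N_k$ is at most $\alpha_0\|N_k\|$ in absolute value. Its conditional variance is at most $C\mu_k\tilde\gamma_k\|a_k\|^2$. Lemma A.1(a) with $\beta_k=C\mu_k$, followed by Young's inequality, therefore gives

$$g(\theta_{k+1})+\tfrac12\sum_{i\le k}\tilde\gamma_i\|a_i\|^2\le C\ell^6\bar\mu\qquad(k\le n).$$

By (F1), $\bar\mu\le1+C\ell^3\sqrt{\bar\mu}$, so $\bar\mu\le C\ell^6$. It follows that $\|G_k\|\lesssim1$, $S_n\lesssim n$ and $1/\tilde\gamma_k\lesssim\sqrt n$. This proves (i).

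For (ii), apply Lemma A.1(a) to $N_k$ with $\beta_k=C\mu_k$. For (iii), apply it to $\|G_k\|^2-\|a_k\|^2-V(\theta_k)$ with $\beta_k=C\mu_k^2$, and use (i) and $V\ge\lambda$. ∎

### B.2 PROOF OF LEMMA 4.2

Write $\eta=n^{-1/2}$. From (3), for large $n$,

$$b\eta\le\varepsilon,\qquad J\le2\varepsilon b,\qquad\eta\le\bar\delta\le\eta\sqrt b\le\varepsilon .$$

The finitely many logarithmic exponents hidden in $\lesssim$ below do not depend on $K$. We choose $K$ large enough that each quantity shown to be $\lesssim\varepsilon$ is $o(\ell^{-2})$.

**Step 1: Construction.** Let $k_j=k_0+jb$, and call $[k_j,k_{j+1}]$ block $j$, for $0\le j<J$. Let $x_j$ be $\theta_{k_j}$ rounded to the grid $n^{-1}\mathbb Z^d$.

For each grid point $x$, fix the coupling of Lemma A.2 for the vectors $A(x)^{-1}N(x,\xi_i)$, with $\tau=C(1+\|\nabla g(x)\|)$. In block $j$ use the coupling for $x_j$: given the samples $\xi_{k_j},\dots,\xi_{k_{j+1}-1}$, draw the Brownian path from its conditional law using fresh randomness. The grid is countable, so this construction is measurable. Concatenate the paths to obtain $W$.

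Let $U$ be independent and uniform on the unit ball. Let $\mathcal H_j$ be generated by $U$, $\mathcal F_{k_j}$ and the Brownian paths of earlier blocks. Given $\mathcal H_j$, the path in block $j$ is a standard Brownian motion. Thus $W$ is a Brownian motion for the filtration

$$\mathcal G_s=\mathcal H_j\vee\sigma(W_t:k_j\le t\le s),\qquad k_j\le s<k_{j+1}.$$

All stochastic integrals below refer to $(\mathcal G_s)$. All discrete martingales refer to $(\mathcal F_k)$.

Start from $Y_{k_0}=\theta_{k_0}+\eta U$ and $R_{k_0}=S_{k_0-1}$. The discrepancy $D_j=Y_{k_j}-\theta_{k_j}$ is $\mathcal H_j$-measurable. In block $j$, solve

$$\begin{aligned}dY_s&=-(1+\delta)\Gamma(R_s)\nabla g(Y_s)\,ds-\sqrt{1+\delta}\,\Gamma(R_s)A(Y_s)\,dW_s-\frac{D_j}{b}\,ds,\\ dR_s&=(1+\delta)V(Y_s)\,ds.\end{aligned}\tag{4}$$

Let $\mathcal E_0$ be the overwhelming event on which Lemma 4.1 holds and, in every block, so do the following:

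- the approximation of Lemma A.2, and $\sup_s\|W_s-W_{\lfloor s\rfloor}\|\le\ell$;
- Lemma A.1(a) for $N_i-N(x_j,\xi_i)$, with $\beta_i=C(1+\|a_i\|+\|\nabla g(x_j)\|)$;
- Lemma A.1(b) for $\int_{k_j}^sA(Y)\,dW$ and for $\int_{k_j}^s(A(Y)-A(x_j))\,dW$.

Steps 2–4 are deterministic arguments on $\mathcal E_0$. On this event $\gamma_k$ and $\Gamma(R_s)$ are at most $C\eta$ throughout the window.

**Step 2: Movement within a block.** Put

$$r_j=\|a_{k_j}\|,\qquad w_j=\eta(br_j+\sqrt b),\qquad o_j=\max_{k_j\le k\le k_{j+1}}\|\theta_k-\theta_{k_j}\| .$$

By (1) and (F4),

$$o_j\le C\eta b(r_j+\mathcal Lo_j)+C\eta\max_{k_j\le k<k_{j+1}}\Big\|\sum_{i=k_j}^kN_i\Big\| .$$

Absorbing the term in $o_j$ and using Lemma 4.1 gives $o_j\lesssim w_j\lesssim\varepsilon$.

For each $k$ in the block, $r_j^2\le2\|a_k\|^2+2\mathcal L^2o_j^2$, while $o_j^2\lesssim\varepsilon^2r_j^2+b/n$. Hence $r_j^2\lesssim\|a_k\|^2+b/n$. Summing over the window yields $b\sum_jr_j^2\lesssim\sqrt n$, and therefore

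$$\sum_{j<J}w_j^2\le\frac{2b^2}{n}\sum_{j<J}r_j^2+\frac{2m}{n}\lesssim\varepsilon .\tag{5}$$

**Step 3: Comparison of the step sizes.** We prove by induction that $\|D_j\|\le\eta\sqrt b$. This holds for $j=0$. Suppose it holds for all indices up to $j$. None of the constants below depends on $j$.

Fix $i\le j$. Up to the first time in block $i$ at which $\|Y_s-\theta_{k_i}\|=1$, we have $V(Y_s)\lesssim1$, and so $\|\int_{k_i}^sA(Y)\,dW\|\lesssim\sqrt b$. Also $\|D_i\|\le w_i$. The argument of Step 2, applied to (4), gives

$$\|Y_s-\theta_{k_i}\|\lesssim w_i\lesssim\varepsilon .\tag{6}$$

The distance therefore never reaches 1, and (6) holds on the whole block.

By (F2) and (F3), $|V(Y_s)-V(\theta_{\lfloor s\rfloor})|\lesssim w_i$ in block $i$. Lemma 4.1(iii) and (5) then give, for $s$ in block $j$,

$$|R_s-S_{k_j-1}|\lesssim\sqrt n+b+\bar\delta m+b\sum_{i\le j}w_i\lesssim\bar\delta n+b\sqrt{J\varepsilon}\lesssim\bar\delta n .$$

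In particular $R_s\lesssim n$. Moreover $|S_k-S_{k_j-1}|\lesssim b$ in this block. Set $h_j=\gamma_{k_j-1}$. The derivative of $\alpha_0r^{-1/2}$ is $O(n^{-3/2})$ for $r\ge\lambda n/4$, so throughout block $j$,

$$|\gamma_k-h_j|+|(1+\delta)\Gamma(R_s)-h_j|+|\sqrt{1+\delta}\,\Gamma(R_s)-h_j|\lesssim\bar\delta\eta .\tag{7}$$

**Step 4: Comparison of the paths.** Put $\zeta_j=\eta(1+\sqrt b\,w_j)$. For $s$ in block $j$, the following identities hold up to errors of norm $\lesssim\zeta_j$:

$$\begin{aligned}\theta_{\lfloor s\rfloor}&=\theta_{k_j}-h_j\int_{k_j}^s\nabla g(\theta_{\lfloor t\rfloor})\,dt-h_jA(x_j)(W_s-W_{k_j}),\\ Y_s&=Y_{k_j}-\frac{s-k_j}{b}D_j-h_j\int_{k_j}^s\nabla g(Y_t)\,dt-h_jA(x_j)(W_s-W_{k_j}).\end{aligned}$$

They are obtained from (1) and (4) by three replacements.

1. Replace the three step sizes in (7) by $h_j$. The gradients in the block are $\lesssim r_j+w_j$, and the unweighted noise sums and integrals are $\lesssim\sqrt b$. The step sizes are monotone, so by (F4) the error is $\lesssim\bar\delta\eta(br_j+bw_j+\sqrt b)\lesssim\bar\delta w_j\le\zeta_j$.
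2. Replace $N_i$ by $N(x_j,\xi_i)$, and $A(Y)$ by $A(x_j)$. Both paths stay within distance $\lesssim w_j$ of $x_j$. By Assumption 2.1(1) and (F3), both difference martingales have predictable variation $\lesssim bw_j^2$. By Lemma A.1, the error is $\lesssim\zeta_j$.
3. Replace the partial sums of $N(x_j,\xi_i)$ by $A(x_j)(W_{\lfloor s\rfloor}-W_{k_j})$, and then the endpoint $\lfloor s\rfloor$ by $s$. The error is $\lesssim\eta$.

Subtracting the identities, $E_s=Y_s-\theta_{\lfloor s\rfloor}$ satisfies

$$\Big\|E_s-\Big(1-\frac{s-k_j}{b}\Big)D_j\Big\|\le h_jb\mathcal L\sup_{\text{block }j}\|E\|+\rho_j,\qquad\text{with }\rho_j\lesssim\zeta_j .$$

Since $h_jb\mathcal L\le1/4$, it follows that

$$\sup_{\text{block }j}\|E\|\le2\|D_j\|+2\rho_j,\qquad\|D_{j+1}\|\le\tfrac12\|D_j\|+2\rho_j .\tag{8}$$

The same inequalities hold in all earlier blocks. Squaring the second and summing gives, by (5),

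$$\sum_{i\le j+1}\|D_i\|^2\le2\|D_0\|^2+16\sum_{i\le j}\rho_i^2\lesssim\frac{1+J+b\varepsilon}{n}\lesssim\frac{\varepsilon b}{n}.\tag{9}$$

Hence $\|D_{j+1}\|^2\le b/n$, which closes the induction. Since $\zeta_j\lesssim\eta\sqrt b\le n^{-1/4}$, inequality (8) also proves (iii).

**Step 5: Change of measure.** In block $j$ define the $\mathcal G_s$-adapted process

$$u_s=\frac{A(Y_s)^{-1}D_j}{b\sqrt{1+\delta}\,\Gamma(R_s)} .$$

Adding the feedback term in (4) amounts to replacing $dW_s$ by $dW_s+u_sds$. On $\mathcal E_0$, Assumption 2.1(3) and (9) give

$$\int_{k_0}^{k_0+m}\|u_s\|^2ds\lesssim\frac nb\sum_{j<J}\|D_j\|^2\lesssim\varepsilon .$$

Now switch off the feedback, and set $u=0$, from the first time that $\int\|u\|^2$ reaches $\ell^{-2}$. This changes nothing on $\mathcal E_0$, and it ensures Novikov's condition. Define

$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\int u^\top dW-\frac12\int\|u\|^2ds\Big).$$

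Then $\mathbb Q=\mathbb P$ on $\mathcal H_0$. By Girsanov's theorem, $W+\int u\,ds$ is a $\mathbb Q$-Brownian motion independent of $\mathcal H_0$. Driven by it, $(Y,R)$ solves (2) at speed $1+\delta$. Uniqueness in law proves (i).

Finally, let $\mathcal E=\mathcal E_0\cap\{|\int u^\top dW|\le1/2\}$. The second event fails with probability at most $2e^{-\ell^2/8}$, so $\mathcal E$ is overwhelming. On $\mathcal E$ we have $d\mathbb Q/d\mathbb P\ge e^{-1}$, which proves (ii). ∎

### B.3 PROOF OF LEMMA A.1

It suffices to treat one coordinate.

(a) Fix the starting index $k$ and powers of two $\beta\in[1,2n^3]$ and $v\in[1,Cn^7]$. Set

$$X_i'=X_i\mathbf 1\{\beta_i\le\beta,\ |X_i|\le\beta\ell^4\}.$$

Outside an event of probability $Cne^{-\ell^2}$, we have $X_i'=X_i$ whenever $\beta_i\le\beta$. By Cauchy–Schwarz, $|\mathbb E[X_i'|\mathcal F_i]|\le C\beta e^{-\ell^2/2}$, so these conditional means sum to at most $C\beta$.

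Freedman's inequality (1975) states that a martingale with increments bounded by $B$ reaches absolute value $x$, while its predictable variation is at most $v$, with probability at most $2\exp(-x^2/(2v+2Bx))$. Apply it to the centered $X_i'$, with $B=2\beta\ell^4$ and $x=C(\ell\sqrt v+\beta\ell^6)$. A union bound over $k,\beta,v$ proves (a).

(b) Use $\mathbb P(\exists s:|M_s|\ge x,\ \langle M\rangle_s\le v)\le2e^{-x^2/(2v)}$ with $x=\ell\sqrt v$, and sum over powers of two $v\in[1,2n]$. ∎

### B.4 PROOF OF LEMMA A.2

Let $\varphi(z)=\log\mathbb Ee^{z^\top X_1}$. For centered vectors with covariance $I$, Zaitsev's theorem reads as follows. Suppose that, for some $\tau'\ge1$, the function $\varphi$ is analytic on $\{z\in\mathbb C^d:\|z\|<1/\tau'\}$ and satisfies $|\partial_u\partial_v^2\varphi|\le\tau'\|u\|\|v\|^2$ there for all real $u,v$. Then there is a coupling with i.i.d. standard Gaussian vectors for which the maximal distance $\Delta$ between the partial sums obeys

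$$\mathbb Ee^{c_d\Delta/\tau'}\le e^{C_d\max\{1,\ln b\}} .$$

For $\|z\|\le1/(2\tau)$ we have $|\mathbb Ee^{z^\top X_1}-1|\le\sqrt2-1$. Thus $\varphi$ is analytic with $|\varphi|\le1$ on this ball. Cauchy's estimates on the ball of half the radius verify the hypothesis with $\tau'=C\tau^3$. Apply Markov's inequality, and interpolate the Gaussian sums by Brownian bridges. ∎

### B.5 PROOF OF LEMMA A.3

Let $T$ be the minimum of $n$ and the exit time of $\bar Y$ from a large ball. Mollifications of $g$ are non-negative and have Hessian at most $\mathcal LI$. They converge to $g$ locally uniformly, together with their gradients. Applying Itô's formula to them and passing to the limit gives

$$\mathbb E\int_0^T\Gamma\|\nabla g\|^2ds\le g(y)+\frac{\mathcal L}{2}\,\mathbb E\int_0^T\Gamma^2V\,ds .$$

Since $\Gamma(\bar R_s)\le Cn^{-1/2}$, (F2) gives $\frac{\mathcal L}{2}\Gamma^2V\le\frac12\Gamma\|\nabla g\|^2+C/n$ for large $n$. Rearrange and let the radius of the ball tend to infinity. ∎

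## C PROOF OF THEOREM 3.1

Bounded values of $n$ are covered by (F1). For large $n$, apply Lemma 4.2 with $k_0=n-m$. Let $\mathcal I\in\mathcal F_{k_0}$ be the event that $S_{k_0-1}\ge\lambda n/4$ and $g(\theta_{k_0})$ obeys the bound in Lemma 4.1(i). This event contains $\mathcal E$ and does not depend on $\delta$.

Put $\phi(y,r)=\Gamma(r)\|\nabla g(y)\|^2$. On $\mathcal E$, Lemma 4.2(iii) gives

$$\|\nabla g(\theta_n)\|^2\le2\mathcal L^2\|Y_n-\theta_n\|^2+2\|\nabla g(Y_n)\|^2\lesssim n^{-1/2}+\sqrt n\,\phi(Y_n,R_n).$$

By (F1), the complement of $\mathcal E$ contributes at most $Cn^2e^{-c\ell^2}$ to the expectation. Parts (i) and (ii) of Lemma 4.2 therefore give, for every $\delta\in[0,\bar\delta]$,

$$\mathbb E\|\nabla g(\theta_n)\|^2\lesssim n^{-1/2}+\sqrt n\;\mathbb E\big[\mathbf 1_{\mathcal I}\,\phi(\bar Y_{(1+\delta)m},\bar R_{(1+\delta)m})\big].$$

The diffusion on the right has the same initial law for every $\delta$. Average over $\delta$, and use $(1+\bar\delta)m\le n$:

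$$\mathbb E\|\nabla g(\theta_n)\|^2\lesssim n^{-1/2}+\frac{\sqrt n}{m\bar\delta}\,\mathbb E\Big[\mathbf 1_{\mathcal I}\int_0^n\phi(\bar Y_s,\bar R_s)\,ds\Big].$$

On $\mathcal I$ we have $g(\bar Y_0)\lesssim1$, so the last expectation is $\lesssim1$ by Lemma A.3. Finally, $m\bar\delta\ge\frac12\ell^{-4K}n^{3/4}$, and $K$ is absolute. ∎

## D PROOF OF THEOREM 3.2

**Step 1: The loss of the diffusion rarely rises.** For large $k$, apply Lemma 4.2 with $n=2k$, $k_0=k$ and $\delta=0$. Condition on $\mathcal F_k$ and suppose that $S_{k-1}\ge\lambda n/4$. Then $\bar R_s=S_{k-1}+d\lambda s$ is deterministic.

Let $0=s_0<s_1<\cdots$ list the integers and the jump times of $\Gamma(\bar R_s)$ in $[0,m]$. There are at most $Cn$ of them. On $[s_i,s_{i+1})$ the step size is a constant $\Gamma_i$, and $\bar Y$ has generator

$$\tfrac12\lambda\Gamma_i^2\,e^{\beta_ig}\operatorname{div}(e^{-\beta_ig}\nabla\,\cdot\,),\qquad\beta_i=\frac{2}{\lambda\Gamma_i}.$$

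This diffusion is reversible for $e^{-\beta_ig}dx$ and so preserves that measure, whether or not it is finite. The $\beta_i$ are non-decreasing, and $\beta_0\ge c\sqrt n$.

Let $\mathcal B$ be the ball on which $\bar Y_0$ is uniform. Put $g_*=\max_{\mathcal B}g+n^{-1/4}$ and

$$\nu_i(dx)=\frac{e^{-\beta_0n^{-1/4}}}{\operatorname{vol}\mathcal B}\,e^{\beta_i(g_*-g(x))}dx .$$

Let $\pi_i$ be the law of $\bar Y_{s_i}$ restricted to the event that $g(\bar Y_{s_l})\le g_*$ for all $l\le i$. Then $\pi_0\le\nu_0$. If $\pi_i\le\nu_i$, the image of $\pi_i$ at time $s_{i+1}$ is at most $\nu_i$, by invariance. Since $\nu_i\le\nu_{i+1}$ on $\{g\le g_*\}$, we obtain $\pi_{i+1}\le\nu_{i+1}$.

On $\{g>g_*\}$, each $\nu_i$ has density at most $Cn^{d/2}e^{-cn^{1/4}}$. Consider the event that $\bar Y$ stays within distance $n^2$ of $\theta_k$ and that $g(\bar Y_{s_i})>g_*$ for some $i$. Summing over the first such $i$ bounds its probability by $Cn^{1+5d/2}e^{-cn^{1/4}}$.

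**Step 2: The loss of the algorithm converges.** On $\mathcal E$, the path $Y$ stays within distance $\alpha_0m+1\le n^2$ of $\theta_k$. By Step 1 and Lemma 4.2, on an overwhelming event we have $g(Y_i)\le g_*$ for all integers $i\in[k,k+m]$. Part (iii) of that lemma and smoothness then give $g(\theta_i)-g(\theta_k)\lesssim n^{-1/4}$.

By Borel–Cantelli, almost surely for all large $k$,

$$g(\theta_i)\le g(\theta_k)+k^{-1/5}\qquad\text{for }k\le i\le k+\lceil k^{9/10}\rceil .$$

Chaining these windows gives

$$\sup_{i\ge k}g(\theta_i)\le g(\theta_k)+C\sum_{i\ge k}i^{-11/10}.$$

Thus $g(\theta_k)$ is bounded, and its upper and lower limits agree.

**Step 3: The gradient vanishes.** Almost surely, Lemma 4.1 holds with $n=2k$ for all large $k$. Let $k'$ be the first index for which $t=\sum_{i=k}^{k'-1}\gamma_i\ge1/(4\mathcal L)$. Then $k'-k\lesssim\sqrt n$ and $t\le1/(3\mathcal L)$. By (F4), the partial sums of $\gamma_iN_i$ on this interval have norm at most some $\omega\lesssim n^{-1/4}$.

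The distance $\rho=\max_{k\le i\le k'}\|\theta_i-\theta_k\|$ satisfies $\rho\le t(\|a_k\|+\mathcal L\rho)+\omega$. Hence

$$\rho\le\tfrac32(t\|a_k\|+\omega),\qquad\|\theta_{k'}-\theta_k+ta_k\|\le t\mathcal L\rho+\omega\le\tfrac12t\|a_k\|+\tfrac32\omega .$$

Smoothness and $\|a_k\|\lesssim1$ now give

$$g(\theta_{k'})-g(\theta_k)\le-\tfrac12t\|a_k\|^2+\tfrac98\mathcal Lt^2\|a_k\|^2+o(1)\le-\frac{\|a_k\|^2}{32\mathcal L}+o(1).$$

The left side tends to zero by Step 2, so $a_k\to0$. ∎

## E PROOFS OF THEOREMS 3.3 AND 3.4

All three examples have the same form. Let $f\ge0$ have a 1-Lipschitz derivative with $|f'|\le1$, and put $g(x,y)=f(x)$. For independent uniform signs $\omega_k,\omega_k'$ and amplitudes $s_k(x)\in\{0,1\}$, use the stochastic gradient

$$\big(\chi,\ \omega_k'\sqrt{9-\chi^2}\big),\qquad\chi=f'(x)+s_k(x)\omega_k .$$

It is unbiased and has norm 3. With $\alpha_0=3$, $S_0=9$ and $\theta_1=0$, the first coordinate of (1) obeys

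$$x_{k+1}=x_k-\gamma_k\big(f'(x_k)+s_k(x_k)\omega_k\big),\qquad\gamma_k=(k+1)^{-1/2}.\tag{10}$$

If $s_k\equiv0$ or $s_k\equiv1$, the samples are i.i.d. and items (1) and (2) of Assumption 2.1 hold. If $s_k\equiv1$, then also $\Sigma=\operatorname{diag}(1,9-\mathbb E\chi^2)\succeq I$. Write $t_k=\sum_{i<k}\gamma_i$, so that $t_k\le2\sqrt k$ and $t_k\sim2\sqrt k$.

### E.1 PROOF OF THEOREM 3.3

Take $s_k\equiv1$. We construct $v=-f'>0$ in stages, beginning with $v=1$ on $(-\infty,p_0]$, where $p_0=0$. At stage $j\ge1$, for an integer $n=n_j$ and $\ell=\ln n$, set

$$a=n^{-1/4}\ell^{-1},\qquad a'=n^{-1/8}\ell^{-2},\qquad y=at_n-2\ell,\qquad p_j=y+8\ell a'/a .$$

Choose $n$ so large that

$$\ell\ge\max\{2^j,p_{j-1}+3\},\qquad y>p_{j-1}+1,\qquad a<a'<\inf_{x\le p_{j-1}}v(x).$$

Let $v=a$ on $[p_{j-1}+1,y]$ and $v=a'$ on $[y+1,p_j]$, and interpolate linearly in the two gaps. The integral of $v$ over this stage is at most

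$$v(p_{j-1})+a^2t_n+8\ell(a')^2/a\le v(p_{j-1})+10\ell^{-2}.$$

These bounds are summable in $j$, so $f(x)=\int_x^\infty v$ is finite and has the required properties. Note that $v\le a'$ on $[y,\infty)$.

Fix a stage, and let $M_k=-\sum_{i<k}\gamma_i\omega_i$. By Kolmogorov's inequality, $\max_{k\le n}|M_k|\le\ell$ with probability at least $1-1/\ell\ge1-2^{-j}$. We work on this event. Each step of (10) has length at most 2.

Let $\tau$ be the first index with $x_\tau>y$. For $k\le\min\{\tau,n\}$, summing (10) from the last visit to $(-\infty,p_{j-1}+1]$ gives

$$x_k\le p_{j-1}+3+at_k+2\ell\le at_k+3\ell .$$

If $\tau\le n$, this forces $t_n-t_\tau\le5\ell/a$. For $\tau\le k\le n$, summing from the last visit to $(-\infty,y]$ then gives

$$x_k\le y+2+5\ell a'/a+2\ell\le p_j .$$

Thus $x_k\le p_j$, and hence $v(x_k)\ge a$, for every $k\le n$. It follows that $x_n\ge at_n-\ell\ge y+1$. Therefore $|f'(x_n)|=a'$, as claimed. ∎

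### E.2 PROOF OF THEOREM 3.4

**Part (a).** Take $s_k\equiv0$, and choose $n_j\uparrow\infty$ with $\varrho_{n_j}\le8^{-j}$. Define

$$v_k=\sum_{j\ge1}2^{-j}e^{-|t_k-t_{n_j}|/2},\qquad x_k=\sum_{i<k}\gamma_iv_i .$$

Then $v_k\to0$, and $x_k$ increases to a finite limit $x_\infty$. Moreover,

$$|v_{k+1}-v_k|\le(e^{\gamma_k/2}-1)v_k\le x_{k+1}-x_k .$$

Set $f'(x_k)=-v_k$ and interpolate linearly. Put $f'=-v_1$ on $(-\infty,0]$ and $f=0$ on $[x_\infty,\infty)$. This $f$ has the required properties, $(x_k)$ solves (10), and $f'(x_{n_j})^2/\varrho_{n_j}\ge2^j$.

**Part (b).** The samples are $\xi_k=(k,\omega_k,\omega_k')$. They are independent, as [A] requires. All constants in this part are absolute.

*The loss.* Let $\psi$ be the 6-periodic piecewise linear function through $(0,0)$, $(2,2)$, $(5,-1)$ and $(6,0)$. Its integral over a period is 3. Fix a large integer $n_0$. At stage $j\ge0$ put

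$$n=4^jn_0,\quad h=n^{-1/4},\quad q=\lceil e^{280}\sqrt n\rceil,\quad B=\lfloor n/q\rfloor,\quad M=\lfloor B/24\rfloor,\quad r=h\sqrt{3M+4}.$$

Then $c\le r\le1$. Starting from $p_0=0$, write $z=(x-p_j)/h$, and let $x^*=p_j+h(6M+4)$ and $p_{j+1}=x^*+2r$. Define

$$f'(x)=\begin{cases}h\psi(z),&p_j\le x\le x^*,\\-\min\{x-x^*,\,p_{j+1}-x\},&x^*\le x\le p_{j+1}.\end{cases}$$

For $x\le0$ put $f'(x)=-\min\{|x|,(x+2)_+\}$, and set $f(0)=0$. In each stage, $f$ climbs from 0 to $r^2$ and returns to 0. Thus $0\le f\le1$, $|f'|\le1$, and $f'$ is 1-Lipschitz. The identity $f'=h\psi(z)$ extends to $-1\le z\le6M+5$.

*The noise.* Define the target $Z=6M-1$ for $n\le k<2n$, and $Z=6M+5$ for $2n\le k<3n$. At these times, set $s_k=1$ exactly where $-1\le z<Z$ and $\psi(z)>-1/2$. Set $s_k=0$ for $3n\le k<4n$ and for $k<n_0$.

*The ascent.* Suppose the stage starts with $z_n\in[-1,0]$, as stage 0 does. During the stage, $h^2/2\le\gamma_k\le h^2$. Below the target, each step changes $z$ by at most $2h$. On the intervals $[6i-\frac32,6i-\frac12]$ the noise is off and the motion is to the right. Hence $z$ never crosses a point $6i-1$ downward, and it never falls more than 6 below its running maximum.

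Below the target we have

$$\mathbb E[e^{20(z_{k+1}-z_k)}|\mathcal F_k]=e^{-20\gamma_k\psi(z_k)}\cosh(20\gamma_ks_k/h)\ge e^{10\gamma_k}\ge1+5h^2 .$$

When $s_k=0$, this follows from $\psi\le-1/2$. When $s_k=1$, it follows from $\psi\le2$ and $\cosh u\ge e^{u^2/4}$ for $|u|\le1$.

Consider a batch of $q$ steps with a fixed target, starting from $z$. Let $T$ be the number of steps needed to gain 7 or reach the target. Optional stopping gives

$$5h^2e^{20(z-6)}\,\mathbb E\min\{T,q\}\le e^{20(z+8)} .$$

So, conditionally on the past, the batch succeeds ($T\le q$) with probability at least $1/2$. Each success reaches the target or raises the running maximum by at least 1.

The interval $[n,2n)$ contains $B$ batches, and $6M\le B/4$ successes suffice. By Azuma's inequality, the first target is reached with probability at least $1-e^{-cB}$. The iterate then remains in $6M-1\le z\le6M$ until time $2n$. From there, a single success reaches $6M+5$. The hitting time $\tau$ of this level therefore satisfies $\tau\le2n+q$ with conditional probability at least $1/2$, and $\tau\le3n$ with conditional probability at least $1-2^{-B}$.

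*The descent.* After $\tau$ the noise is off. The distance $u_k=x_k-x^*$ starts in $[h,2h]$ and obeys $u_{k+1}=(1+\gamma_k)u_k$ while $u_k\le r$. Afterwards, $p_{j+1}-x_k$ is multiplied by $1-\gamma_k$ at each step. Within $O(\sqrt n\ln n)$ steps the iterate lies in $[p_{j+1}-h/2,p_{j+1}]$. The next stage therefore starts as required, at time $4n$. For large $n_0$, the failure probabilities over all stages sum to less than $1/2$.

Let $n'$ be the largest index with $2h\prod_{k=2n}^{n'-1}(1+\gamma_k)\le r$. This index is deterministic. Since $qh^2\le C$ and $r\ge c$, we have $2n+q<n'<3n$ for large $n_0$. On the event $\tau\le2n+q$, the maximality of $n'$ gives

$$r\ge u_{n'}\ge he^{-qh^2}\prod_{k=2n}^{n'-1}(1+\gamma_k)\ge\frac r4e^{-qh^2}\ge c .$$

Hence, in every stage, $|f'(x_{n'})|=u_{n'}\ge c$ with probability at least $1/4$. ∎
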